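\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{example}{Example}[section]

\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Small Minimizers of Symmetric Set Functions\\ with a Subcubic Number of Oracle Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known algorithms for minimizing a monotone and consistent symmetric set function $d$ on $n$
elements make $O(n^3)$ oracle calls, even if the set sought is small. We show that
$d(S,V\setminus S)$ can be minimized deterministically over the nonempty sets of at most $k$
elements with $k^{O(k)}n\log n$ calls. For strictly consistent functions, which cover symmetric
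submodular minimization, $O(k^{1+\varepsilon}n^2)$ calls suffice as long as $k$ is at most a small
power of $n$. Without a bound on the size we obtain only a constant factor: for strictly
consistent functions, the leading term drops from $n^3/6$ to $n^3/8$.

\bigskip
\noindent{\em Keywords:} symmetric set function, symmetric submodular function, extreme set,
unbalanced cut
\end{abstract}

\section{Introduction}

Consider a set $V$ of $n$ elements and real numbers $d(S,T)=d(T,S)$, given for all disjoint
$S,T\subseteq V$. Following Rizzi \cite{Riz}, such a {\em symmetric set function} is {\em monotone}
if enlarging an argument never decreases its value. It is {\em consistent} if
\begin{equation}\label{eq:cons}
d(S,R)\geq d(T,R)\quad\Longrightarrow\quad d(S,R\cup T)\geq d(T,R\cup S)
\end{equation}
for all pairwise disjoint $R,S,T$. We call it {\em strictly consistent} if, in addition,
(\ref{eq:cons}) holds for nonempty $R,S,T$ with $>$ on both sides. A {\em minimum bipartition} is a
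set $\emptyset\neq S\neq V$ for which $d(S,V\setminus S)$ is least.

\begin{example}
For a submodular function $f$, let $c_f(S,T)=f(S)+f(T)-f(S\cup T)$. This function is monotone. It
is strictly consistent because
$$c_f(S,R)-c_f(T,R)=c_f(S,R\cup T)-c_f(T,R\cup S).$$
For symmetric $f$, its minimum bipartitions are the nontrivial minimizers of $f$. If $f(S)$ is the
weight of the edges of a hypergraph that meet $S$, they are the minimum cuts. Composing $c_f$ with
a strictly increasing map preserves both properties.
\end{example}

\begin{example}
If $d$ is monotone and consistent, so is $\min\{\tau,d\}$ for every threshold $\tau$ \cite{Bri}.
Such a truncation need not be strictly consistent.
\end{example}

Rizzi \cite{Riz}, extending work of Queyranne \cite{Que}, found a minimum bipartition with $O(n^3)$
oracle calls. Brinkmeier \cite{Bri} introduced thresholds that save work on many inputs. The
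general guarantee in his main theorem is still $O(n^3T_F)$, where $T_F$ is the time for one call.
His orders take up to $\sum_{m\leq n}\binom m2=(n^3-n)/6$ calls in total.

We give guaranteed savings in terms of the size of the set sought. For $2\leq k\leq n/2$ put
$$\lambda_k=\min\{d(S,V\setminus S)\mid 1\leq|S|\leq k\}.$$
A set attaining $\lambda_k$ is a minimum bipartition whenever some minimum bipartition has a side
with at most $k$ elements. Goemans and Soto \cite{GS} minimize over any hereditary family, and hence
compute $\lambda_k$, with $O(n^3)$ calls. Apart from enumeration for $k=2$, we know of no better
earlier bound for Rizzi's functions. We prove the following deterministic bounds
(Theorem~\ref{thm:main}).

\begin{center}
\begin{tabular}{llll}
consistency & problem & earlier & here\\ \hline
ordinary & $\lambda_k$ & $O(n^3)$ & $O((5k)^{4k}\,n\log n)$\\
strict & $\lambda_k$ & $O(n^3)$ & $O(k^2n^2+k^{14}n)$\\
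strict & $\lambda_k$, $k\leq n^{1/(16t)}$, $t$ fixed & $O(n^3)$ & $O(k^{1+1/t}n^2)$\\
strict & minimum bipartition & $(n^3-n)/6$ & $n^3/8+O(n^2)$
\end{tabular}
\end{center}

The submodular case has been studied more. The orders of Nagamochi \cite{Nag} and of Iwata and
Konno \cite{IK} give further cubic algorithms. Fox and Woodruff \cite{FW} obtain the cubic bound
from comparisons alone, and report it as the best deterministic bound known, also under hereditary
constraints. Randomized reductions to general submodular minimization \cite{CQ,MN} need
$\tilde O(n^2\log(nM))$ evaluations for integer values bounded by $M$, or $\tilde O(n^2)$
evaluations and exponential time \cite{Jia}. Graur, Jiang and Sidford \cite{GJS} minimize a
submodular function that is promised to have a minimizer of size at most $k$, using randomization
and $\tilde O(n\,\mathrm{poly}(k))$ evaluations. To exclude the empty set one can run their method
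once for each forced element, which costs another factor $n$. These randomized methods do
arithmetic on the values of $f$, whereas our algorithms only compare values of $d$. For explicitly
given hypergraphs, minimum cuts with a small side are treated in \cite{BCMN}.

Section 2 collects properties of extreme sets. Section 3 extends Nagamochi's minimum degree orders
from single elements to blocks, and shows where an optimal set can lie in such an order. Section 4
develops the algorithms and ends with the main theorem. Two further tools are borrowed: Clarkson's
iterative reweighting \cite{Cla}, and the girth argument used for greedy spanners \cite{ADDJS}.

\section{Extreme Sets}

From now on $d$ is symmetric, monotone and consistent. For $S\subseteq U\subseteq V$ we write
$d_U(S)=d(S,U\setminus S)$. Let $\emptyset\neq R\subsetneq A\subsetneq U$. By consistency,
$d(U\setminus A,A\setminus R)\geq d(R,A\setminus R)$ implies $d_U(A)\geq d_U(R)$. Thus
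\begin{equation}\label{eq:key}
d_U(R)>d_U(A)\quad\Longrightarrow\quad d(R,A\setminus R)>d(U\setminus A,A\setminus R),
\end{equation}
and the converse holds if $d$ is strictly consistent.

A set $\emptyset\neq X\subsetneq U$ is {\em extreme in $U$} if $d_U(R)>d_U(X)$ for all
$\emptyset\neq R\subsetneq X$. An inclusionwise minimal set among those attaining $\lambda_k$ is
extreme in $V$. The next facts are familiar for cut functions.

\begin{lemma}\label{lem:ext}
\begin{enumerate}
\item[(a)] If $X$ is extreme in $U$ and $\emptyset\neq R\subsetneq X$, then
$d(R,X\setminus R)>d(R,U\setminus X)$.
\item[(b)] If $X$ is extreme in $U$, $A\subseteq U$, and neither of $A,X$ contains the other, then
$d_U(A\setminus X)\leq d_U(A)$.
\item[(c)] Let $d$ be strictly consistent and
$\emptyset\neq R\subsetneq A\subsetneq U'\subseteq U$. If $d_U(R)>d_U(A)$, then
$d_{U'}(R)>d_{U'}(A)$.
\end{enumerate}
\end{lemma}
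\begin{proof}
Part (a) is (\ref{eq:key}) for the subset $X\setminus R$ of $X$. In (b) we may assume that
$R=A\cap X$ is nonempty. Monotonicity and (a) give
$$d(U\setminus A,R)\geq d(X\setminus R,R)>d(U\setminus X,R)\geq d(A\setminus X,R).$$
The sets $R$, $U\setminus A$ and $A\setminus X$ partition $U$, so (\ref{eq:cons}) yields
$d_U(A)\geq d_U(A\setminus X)$. For (c), the right-hand inequality of (\ref{eq:key}) stays true when
$U$ shrinks to $U'$, and the converse of (\ref{eq:key}) applies.
\end{proof}

For nonempty $R$, call $S\subseteq V\setminus R$ {\em dominant for $R$} if
$d(R,S)>d(R,V\setminus(R\cup S))$. Two oracle calls decide whether this is the case.

\begin{lemma}\label{lem:dom}
Let $X$ be extreme in $V$, $\emptyset\neq R\subsetneq X$ and $S\subseteq V\setminus R$. If $S$
contains $X\setminus R$, it is dominant for $R$. If $S$ is dominant for $R$, it meets
$X\setminus R$.
\end{lemma}
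\begin{proof}
Put $S'=V\setminus(R\cup S)$. If $S\supseteq X\setminus R$, then $S'\subseteq V\setminus X$, and
Lemma~\ref{lem:ext}(a) gives
$$d(R,S)\geq d(R,X\setminus R)>d(R,V\setminus X)\geq d(R,S').$$
If $S$ misses $X\setminus R$, the same argument applied to $S'$ gives $d(R,S')>d(R,S)$.
\end{proof}

\section{Block Orders and Contraction}

In this section $d$ is strictly consistent. Let $\cI$ be a family of nonempty subsets of $V$ that
contains all singletons and is closed under taking nonempty subsets. For an ordered partition
$Y_1,\dots,Y_m$ of $V$ write $U_i=Y_i\cup\dots\cup Y_m$ and $d_i=d_{U_i}$. The partition is a
{\em block order for $\cI$} if $Y_m\in\cI$ and, for every $i<m$,
\begin{itemize}
\item $U_i\notin\cI$, and
\item $Y_i$ is an inclusionwise minimal minimizer of $d_i$ among the members of $\cI$ contained in
$U_i$.
\end{itemize}
In particular, $Y_i$ is extreme in $U_i$ for $i<m$. If $\cI$ consists of the singletons and $d=c_f$
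with $f$ symmetric, this is a minimum degree order \cite{Nag}.

Fix a block order. A nonempty set $A\subseteq U_i$ is {\em light at $i$} if $A\notin\cI$ and either
$A=U_i$ or
$$d_i(A)<d_i(R)\quad\text{for all }R\in\cI\text{ with }R\subseteq A.$$
The displayed condition already forces $A\notin\cI$. No set is light at $m$.

\begin{lemma}\label{lem:step}
Let $A$ be light at $i$, and put $B=U_i\setminus A$ and $Y=Y_i$.
\begin{enumerate}
\item[(a)] If $Y$ meets $B$, then $A\setminus Y$ is light at $i+1$.
\item[(b)] If $Y$ meets $A$ and $B\setminus Y\neq\emptyset$, then $B\setminus Y$ is light at $i+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
In both parts $A\neq U_i$. Also $A\setminus Y\neq\emptyset$, since $Y\in\cI$ and $A\notin\cI$.

(a) By Lemma~\ref{lem:ext}(b), $d_i(A\setminus Y)\leq d_i(A)<d_i(R)$ for every $R\in\cI$ contained
in $A\setminus Y$. Hence $A\setminus Y\notin\cI$. If $A\setminus Y=U_{i+1}$ we are done. Otherwise
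Lemma~\ref{lem:ext}(c) carries these inequalities over to $d_{i+1}$.

(b) As $A\cap Y\in\cI$, we have $d_i(A\cap Y)>d_i(A)$. By (\ref{eq:key}) and monotonicity,
$$d(Y,A\setminus Y)\geq d(A\cap Y,A\setminus Y)>d(B,A\setminus Y)\geq d(B\setminus Y,A\setminus Y).$$
The sets $A\setminus Y$, $Y$ and $B\setminus Y$ partition $U_i$, so strict consistency gives
$d_i(Y)>d_i(B\setminus Y)$. By the choice of $Y$, the set $B\setminus Y$ is light at $i$. It is
disjoint from $Y$, so by (a) it is light at $i+1$.
\end{proof}

The first part of the next lemma extends Nagamochi's flat pair theorem and justifies contraction.
The second part says that a piece of $X$ not belonging to $\cI$ appears in consecutive blocks. This
is what will let us find small sets in few rounds.

\begin{lemma}\label{lem:order}
Let $X\subsetneq V$ be light at $1$.
\begin{enumerate}
\item[(a)] $Y_{m-1}\cup Y_m$ is contained in $X$ or in $V\setminus X$.
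\item[(b)] There are $i\leq j$ such that $Y_i\cup\dots\cup Y_{j-1}\cup(X\cap Y_j)$ is a nonempty
subset of $X$ that does not belong to $\cI$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $A_h=U_h\cap X$ and $B_h=U_h\setminus X$.

(a) Let $i<m$ be the last index at which $A_i$ or $B_i$ is light. Call a light one $A$ and the other
$B$. By Lemma~\ref{lem:step}(a) and the choice of $i$, we have $Y_i\subseteq A$. Then
Lemma~\ref{lem:step}(b) forces $B=\emptyset$. So $U_i$, which contains $Y_{m-1}\cup Y_m$, lies on
one side.

(b) Let $i$ be the last index at which $A_i$ is light, and let $Y_j$ be the last block meeting $X$.
Since $A_i\notin\cI$, it suffices to show $Y_h\subseteq X$ for $i\leq h<j$, for then the set in
the statement is $A_i$. We may assume $B_i\neq\emptyset$. Lemma~\ref{lem:step}(a) gives
$Y_i\subseteq X$, and Lemma~\ref{lem:step}(b) shows that $B_{i+1}$ is light at $i+1$.

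Suppose that $i<h<j$ and $B_h$ is light at $h$. The set $A_h\setminus Y_h=A_{h+1}$ is nonempty. If
$Y_h$ met $B_h$, Lemma~\ref{lem:step}(b) would make $A_{h+1}$ light at $h+1$, contrary to the
choice of $i$. Hence $Y_h\subseteq X$, and $B_{h+1}$ is light at $h+1$ by
Lemma~\ref{lem:step}(a). Induction on $h$ completes the proof.
\end{proof}

A partition of a subset of $V$ induces a symmetric set function on its classes, obtained by
evaluating $d$ on unions of classes. This function is again monotone and strictly consistent. As in
\cite{Nag}, repeated contraction therefore finds all extreme sets. Recall that a family is
{\em laminar} if any two of its members are disjoint or nested.

\begin{corollary}\label{cor:lam}
For every nonempty $C\subseteq V$, one can compute with $O(|C|^3)$ calls a laminar family $\cL(C)$
that contains $C$ and every set extreme in $C$.
\end{corollary}
\begin{proof}
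Start with the partition of $C$ into singletons. While there are at least two classes, compute a
block order whose blocks are single classes, using $O(|C|^2)$ calls, and join the last two. Let
$\cL(C)$ consist of all classes that ever occur. An extreme set $X$ that is a union of two or more
classes is light at $1$. By Lemma~\ref{lem:order}(a) it is still a union of classes after the join.
In the end the only class is $C\neq X$, so $X$ was a class at some time.
\end{proof}

\section{Finding Optimal Sets}

We assume an oracle for $d$; this is the lax oracle of \cite{Bri} with threshold $\infty$. Its time
$T_F$ includes writing down the arguments, so $T_F=\Omega(n)$. In each algorithm below, the work
outside the oracle is at most $O(n)$ times our bound on the number of calls.

\subsection{Growing an Extreme Set}

This subsection does not use strict consistency. Given a proper part $R$ of a small extreme set,
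Algorithm~\ref{alg:cand} produces a short list containing one more of its elements. The length of
the list does not depend on $n$.

\begin{algorithm}[ht]
\caption{Candidates$(R)$}\label{alg:cand}
$W:=V\setminus R$, \ $s:=8k^2$, \ $L:=\lceil2\log_2n\rceil$, \ $w(v):=1$ for all $v\in W$\;
\For{$4kL$ rounds}{
  $H:=\{v\in W\mid w(v)>w(W)/s\}$\;
  split $W\setminus H$ into at most $s$ groups of weight at most $2w(W)/s$\;
  search for a union $Q$ of at most $k$ groups such that $H\cup Q$ is dominant for $R$\;
  \lIf{there is none}{\Return $\emptyset$}
  double $w(v)$ for all $v\in Q$\;
}
\Return the elements that belonged to $H$ in at least $2L$ rounds\;
\end{algorithm}

The groups are formed greedily, closing a group as soon as its weight reaches $w(W)/s$. The search
tries at most $\sum_{j\leq k}\binom sj\leq(8ek)^k$ unions, including the empty one. Thus one run
makes $O(k(8ek)^k\log n)$ calls.

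\begin{lemma}\label{lem:cand}
Candidates$(R)$ has at most $16k^3$ elements. It meets $X\setminus R$ for every set $X$ that is
extreme in $V$ and satisfies $\emptyset\neq R\subsetneq X$ and $|X|\leq k$.
\end{lemma}
\begin{proof}
In each round $|H|<s$, so at most $4kLs/(2L)=16k^3$ elements are returned.

Let $Z=X\setminus R$. The set $H$ together with the groups meeting $Z$ is dominant by
Lemma~\ref{lem:dom}, so the search never fails. Each round multiplies the total weight by at most
$1+2k/s=1+1/(4k)$. At the end, therefore, $w(W)\leq ne^L$.

Suppose that no element of $Z$ is returned. Then $H$ meets $Z$ in fewer than $2kL$ rounds. In each
of the other rounds, of which there are more than $2kL$, the set $Q$ meets $Z$ by
Lemma~\ref{lem:dom}. Some element of $Z$ thus has its weight doubled at least $2L$ times, and
$4^L\leq ne^L$. This contradicts $(4/e)^L>2^{L/2}\geq n$.
\end{proof}

The bound $w(W)\leq ne^L$ holds in every run, so the weights have $O(\log n)$ bits.

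Now let $\cF_1$ be the family of singletons, and for $j<k$ put
$$\cF_{j+1}=\{R\cup\{v\}\mid R\in\cF_j,\ v\in\text{Candidates}(R)\}.$$
Let $X$ be extreme in $V$ with $|X|\leq k$. By Lemma~\ref{lem:cand} and induction, $\cF_j$ contains
a $j$-element subset of $X$ for each $j\leq|X|$. In particular $X\in\cF_{|X|}$. Hence the best set
in $\cF_1\cup\dots\cup\cF_k$ attains $\lambda_k$. This family has at most $2n(16k^3)^{k-1}$ members.
Since $128e<5^4$, building and evaluating it takes
\begin{equation}\label{eq:first}
O\big(n(16k^3)^{k-1}\cdot k(8ek)^k\log n\big)=O\big((5k)^{4k}n\log n\big)
\end{equation}
calls.

\subsection{Construction of Block Orders}

For the rest of the section, up to the theorem, $d$ is strictly consistent. Fix an integer
$t\geq1$. For a graph $G$ on $V$, let $\cI_G$ consist of the nonempty sets of at most $k$ elements
whose pairwise distances in $G$ are at most $2t-1$. Let $N_v$ be the set of vertices within
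distance $2t-1$ of $v$. The family $\cI_G$ may be exponentially large in $k$, but only linearly
many of its members need to be evaluated for each block.

\begin{lemma}\label{lem:build}
If $D\geq k$ and $|N_v|\leq D$ for all $v$, then a block order for $\cI_G$ can be computed with
$O(n^2+nD^4)$ calls.
\end{lemma}
\begin{proof}
Let $U$ be the set of elements not yet placed in a block. For each $v\in U$ we maintain
$$\cC_v=\{Y\in\cL(N_v\cap U)\mid v\in Y,\ Y\in\cI_G\},$$
which is a chain of at most $k$ sets. It is recomputed only when $N_v\cap U$ changes, so it is
computed at most $D$ times. By Corollary~\ref{cor:lam}, all chains together cost $O(nD^4)$ calls.

Call a nonempty set $Y\subseteq U$ {\em confirmed} if $Y\in\cC_v$ for every $v\in Y$. Two
intersecting confirmed sets lie in a common chain. So the confirmed sets form a laminar family, and
there are fewer than $2|U|$ of them. They can be listed in time $O(nk^3)$ without the oracle.

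If $U\in\cI_G$, it is the last block. Otherwise, let $Y\in\cI_G$ be extreme in $U$ and $v\in Y$.
Then $Y\subseteq N_v\cap U$. By Lemma~\ref{lem:ext}(c), $Y$ equals $N_v\cap U$ or is extreme in it.
Thus $Y$ is confirmed. In particular, every inclusionwise minimal minimizer of $d_U$ in $\cI_G$ is
confirmed. We evaluate $d_U$ on the confirmed sets and choose one of least value, breaking ties by
least size. This is a valid next block, and it costs fewer than $2n$ calls.
\end{proof}

\subsection{Constructing a Small Optimal Set}

Algorithm~\ref{alg:small} never contracts the ground set. It records in $G$ which elements were
close together in earlier orders, and so enlarges the family of permitted blocks.

\begin{algorithm}[ht]
\caption{SmallOptimalSet}\label{alg:small}
$G:=(V,\emptyset)$, \ $P:=\lfloor2k^{1+1/t}\rfloor+1$\;
\For{$P$ rounds}{
  compute a block order $Y_1,\dots,Y_m$ for $\cI_G$\;
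  list the elements of $V$ block by block\;
  join in $G$ any two elements whose positions differ by less than $2k$\;
}
\Return the block $Y_1$ of the last order\;
\end{algorithm}

To prove correctness, let $X$ be extreme in $V$ with $|X|\leq k$. Call a round {\em early} if
$X\notin\cI_G$ at its start. In such a round $X$ is light at $1$. Consider the subset of $X$ given
by Lemma~\ref{lem:order}(b). It has at most $k$ elements and is not in $\cI_G$, so two of its
elements have distance at least $2t$ in $G$. It also lies within $2k$ consecutive positions, since
$|Y_i\cup\dots\cup Y_{j-1}|\leq k$ and $|Y_j|\leq k$. The two elements are therefore joined in
this round. Mark one such edge for each early round.

The marked edges are distinct and form a graph on $X$. This graph has no cycle of length at most
$2t$, because the ends of the last edge marked on such a cycle would already have had distance at
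most $2t-1$.

Suppose there were more than $k(k^{1/t}+1)$ marked edges. Repeatedly deleting vertices of degree at
most $k^{1/t}+1$ would leave a nonempty subgraph with all degrees larger than $k^{1/t}+1$. From any
of its vertices there would be more than $k$ paths of length $t$. Their endpoints would be
distinct, as there are no cycles of length at most $2t$. This is impossible since $|X|\leq k$.

Hence there are at most $k(k^{1/t}+1)<P$ early rounds. The family $\cI_G$ only grows, so
$X\in\cI_G$ in the last round. Choosing $X$ to attain $\lambda_k$ gives
$d_V(Y_1)\leq d_V(X)=\lambda_k$. As $|Y_1|\leq k$, the returned set is optimal.

Each round raises a degree of $G$ by at most $4k-2$. So Lemma~\ref{lem:build} applies throughout
with $D=(4kP)^{2t-1}$, which is $O(k^{4t-1/t})$ for fixed $t$. The total number of calls is
\begin{equation}\label{eq:second}
O\big(k^{1+1/t}\,n\,(n+k^{16t-4/t})\big).
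\end{equation}

\subsection{Constructing a Minimum Bipartition}

Finally we drop the bound on the size. We keep a partition of $V$, initially into singletons, and
work with the induced function. While there are at least three classes, let $\cI$ consist of all
sets of one or two classes. Compute a block order for $\cI$, record $Y_1$, and join all classes in
$Y_{m-1}\cup Y_m$. If two classes remain at the end, record one of them. Return the best recorded
set.

If $Y_1$ is not a minimum bipartition of the current instance, then every minimum bipartition is
light at $1$, and it survives the join by Lemma~\ref{lem:order}(a). So an optimal set is eventually
recorded. Since $Y_{m-1}\cup Y_m\notin\cI$, each round reduces the number of classes by at least two.

To compute the orders, store $d(a,b)$ for all pairs of classes. Creating this table and updating it
after the joins costs $O(n^2)$ calls in total. If $\{a,b\}$ is extreme in a set $U$ of classes, then
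Lemma~\ref{lem:ext}(a) and monotonicity give
$$d(a,b)>d(a,c)\quad\text{and}\quad d(a,b)>d(b,c)\qquad\text{for all }c\in U\setminus\{a,b\}.$$
The pairs satisfying these inequalities are disjoint, and they can be read off the table in time
$O(|U|^2)$. To choose the next block it suffices to evaluate $d_U$ on them and on the single
classes, breaking ties by size. This takes at most $3|U|/2$ calls. An order on $q$ classes thus
costs at most $\frac34q(q+1)$ calls, and the total is at most
\begin{equation}\label{eq:third}
\sum_{q=n,\,n-2,\,\dots}\tfrac34\,q(q+1)+O(n^2)=\frac{n^3}8+O(n^2).
\end{equation}

The bounds (\ref{eq:first}), (\ref{eq:second}) and (\ref{eq:third}) give our result.

\begin{theorem}\label{thm:main}
Let $d$ be a monotone and consistent symmetric set function on $n$ elements, and let
$2\leq k\leq n/2$. There are deterministic algorithms with the following guarantees.
\begin{enumerate}
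\item A set $S$ with $1\leq|S|\leq k$ and $d(S,V\setminus S)=\lambda_k$ is found with
$O((5k)^{4k}n\log n)$ oracle calls.
\item If $d$ is strictly consistent, then for every fixed integer $t\geq1$ such a set is found with
$O(k^{1+1/t}n(n+k^{16t-4/t}))$ calls. This is $O(k^2n^2+k^{14}n)$ for $t=1$, and it is
$O(k^{1+1/t}n^2)$ whenever $k\leq n^{1/(16t)}$.
\item If $d$ is strictly consistent, a minimum bipartition is found with at most $n^3/8+O(n^2)$
calls.
\end{enumerate}
Each running time is $O(T_F)$ times the stated bound. In parts 1 and 2, $S$ is a minimum
bipartition whenever some minimum bipartition has a side with at most $k$ elements.
\end{theorem}

\section{Conclusion}

Contraction algorithms may need a linear number of orders, however small the optimal set is. Working
with extreme sets avoids this.
\begin{itemize}
\item Under the hypotheses of \cite{Riz,Bri}, the number of calls for $\lambda_k$ falls from
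$O(n^3)$ to $O(n\log n)$ for fixed $k$, and to $n^{1+o(1)}$ for $k=o(\log n/\log\log n)$.
\item Under strict consistency, and so for symmetric submodular functions with arbitrary real
values, it is $o(n^3)$ for all $k=o(n^{1/7})$.
\item Both algorithms list every extreme set of at most $k$ elements: the first in
$\cF_1\cup\dots\cup\cF_k$, the second among the sets confirmed at the start of its last round. With
a membership test, they therefore minimize over any hereditary family of sets of size at most $k$.
\end{itemize}

These two algorithms do not certify that $\lambda_k$ is the unconstrained minimum. When nothing is
known about the size of an optimal side, our improvement is only the factor $3/4$, and it requires
strict consistency. Whether $o(n^3)$ calls suffice for every monotone and consistent function is not
settled here.

\end{document}
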